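# Sharp Worst-Case Bounds for Pruning Incoherent Spectral Libraries with Low-Degree Mixed Pixels

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dictionary pruning shrinks a spectral library before sparse unmixing and must not lose any endmember. Subspace matching pursuit (SMP) prunes by looking for pixels with a dominant endmember, but its recovery theorems make no use of such pixels. This paper determines how much they can achieve in an incoherent library. Suppose that the normalized library has coherence at most $\mu$ and that each of the $P$ endmembers holds at least a fixed share $\rho$ of some pixel. When $\mu^2P$ and the noise are small, one thresholding pass keeps all endmembers and at most $(1+\varepsilon)\lfloor1/\rho\rfloor(\mu P)^2$ other signatures, whatever the size of the library. When $\mu P$ is also large, no algorithm can replace $1+\varepsilon$ by $1-\varepsilon$ at any positive noise level. For noiseless data with a unique sparsest solution, the same lower bound holds for polynomial-time algorithms unless NP = RP, provided that $\rho\le1/2$ and $\mu=P^{-\alpha}$ with rational $\alpha\in(1/2,1)$. SMP itself, with its published threshold, can be forced to keep the whole library already at $\mu=1/(P-1)$ and $\rho=0.7$.

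**Index Terms**

Sparse unmixing, dictionary pruning, multiple-measurement vector, coherence, subspace matching pursuit (SMP), lower bounds.

## I. INTRODUCTION

A hyperspectral pixel usually covers several materials. Sparse unmixing explains the pixels of an image by a few signatures, the endmembers, taken from a known library [2]. Because the library is large, it helps to discard most of it first and to run an expensive solver on the remainder. This step is called dictionary pruning.

Shi, Tang, Duren and Jiang [1] proposed subspace matching pursuit (SMP) for unmixing and pruning. The method is motivated by *low-degree mixed pixels*, in which one endmember has a large abundance. Their theorems, however, hold for general abundances and give conditions under which no wrong signature is selected. Two questions remain. How much coherence can be tolerated when low-degree mixed pixels are present? How many wrong signatures must a pruning algorithm then keep?

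For $P$ endmembers and coherence $\mu$, the classical greedy guarantees require $\mu<1/(2P-1)$ [3], [4]. Decaying coefficients allow $\mu<1/P$ [5]. The list-decoding approach of [6] bounds the number of competing representations, with coherence conditions of order $1/P$. Larger coherence can be handled for random coefficients [7] or uncorrelated abundance rows [8]. Subspace methods [9], including MUSIC pruning [10], apply when the abundance matrix has full row rank, but their noise tolerance depends on conditioning. On the negative side, Çivril [11] showed that constant-factor sparse approximation is hard at coherence $P^{-1+\varepsilon}$ under the Unique Games Conjecture. We know of no earlier result that determines the size of the pruned library.

Suppose that every endmember holds at least a fixed share $\rho$ of some pixel. We prove that the least number of wrong signatures that can be guaranteed is

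$$(1+o(1))\,\lfloor1/\rho\rfloor\,(\mu P)^2 \tag{1}$$

when $\mu P\to\infty$, $\mu^2P\to0$, and the noise level is positive and tends to zero. Thus the library can be cut to $(1+o(1))P$ signatures whenever $\mu=o(P^{-1/2})$, with no assumption of randomness, rank or conditioning. The upper bound is attained at the cost of computing the correlations between pixels and signatures. The lower bound applies to all algorithms, regardless of running time.

The proofs adapt several known tools. The upper bound uses a regularized form of maximum-volume bases, or barycentric spanners [12], which are removed repeatedly as in the sensitivity bounds of [13]. The lower bounds use nearly orthogonal vectors with many linear dependencies. Bukh and Cox [14] determined the relevant scaling for such systems. Our version follows their idea of repeating a small configuration, and it uses mutually unbiased bases, as does [15].

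Section II fixes the model. Section III gives the algorithm and its guarantee, and Section IV gives the lower bounds. Section V concludes. All proofs are in the appendices.

## II. DICTIONARY PRUNING FOR SPARSE UNMIXING

This section defines the scenes under study and the measure of pruning quality.

Let $\mathbf A\in\mathbb R^{L\times m}$ be the library, with columns $\mathbf a_j$. Let $\mathbf Y\in\mathbb R^{L\times K}$ hold the pixels and $\mathbf X\in\mathbb R^{m\times K}$ their abundances. As in the analysis of [1], the columns of $\mathbf A$ and $\mathbf Y$ have unit length, and the abundances are not required to sum to one.

*Definition 2.1:* The triple $(\mathbf A,\mathbf X,\mathbf Y)$ is a *$(P,\mu,\rho,\gamma)$-scene* if

1. the nonzero rows of $\mathbf X$ form a set $S$ of size $P$;
2. $|\langle\mathbf a_i,\mathbf a_j\rangle|\le\mu$ for all $i\ne j$;
3. $\|\mathbf y-\mathbf A\mathbf x\|_2\le\gamma$ for every pixel $\mathbf y$ and its abundance vector $\mathbf x$;
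4. for every $i\in S$, some pixel has $|x_i|\ge\rho\|\mathbf x\|_1>0$.

The scene is *nonnegative* if $\mathbf X\ge0$. Throughout the paper,
$$s=\lfloor1/\rho\rfloor .$$

Condition 4 supplies one low-degree mixed pixel per endmember. These pixels are not labeled, and all other pixels may be mixed arbitrarily.

*Definition 2.2:* A pruning algorithm receives $(\mathbf A,\mathbf Y)$ and returns an index set $\hat S$. It has *surplus at most $r$* on a scene if $S\subseteq\hat S$ and $|\hat S|\le P+r$.

It matters that the scale of $\mathbf x$ is unknown after normalization. If $\|\mathbf x\|_1=1$ were known and there were no noise, keeping the correlations that exceed $\mu$ in magnitude would be exact for $\mu<\rho/(2-\rho)$.

## III. DOMINANCE THRESHOLDING

In this section we state the pruning rule, bound its surplus, and compare it with SMP.

### A. Statement of Algorithm

The rule uses the correlations computed in the first iteration of SMP. It ignores a pixel unless the large correlations alone reconstruct it. From each remaining pixel, it keeps the signatures that hold a large share of those correlations.

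**Algorithm 1:** Dominance thresholding with parameters $t,\delta,\rho'$

1. Set $\hat S=\emptyset$.
2. For each pixel $\mathbf y$:
   - compute $\mathbf h=\mathbf A^T\mathbf y$, and obtain $\mathbf z$ by zeroing the entries with $|h_j|<t$;
   - if $\|\mathbf y-\mathbf A\mathbf z\|_2\le\delta$, add to $\hat S$ every $j$ with $|z_j|\ge\rho'\|\mathbf z\|_1$.
3. Return $\hat S$.

The cost is $O(mLK)$. Neither $P$ nor $\mu$ is needed.

### B. Theoretical Analysis

*Theorem 3.1:* For all $\rho,\varepsilon\in(0,1]$ there are $c>0$ and parameters $t,\delta,\rho'$, depending only on $\rho$ and $\varepsilon$, with the following property. On every $(P,\mu,\rho,c)$-scene with $\mu\le c/\sqrt P$, Algorithm 1 has surplus at most
$$s\,\big\lfloor(1+\varepsilon)(\mu P)^2\big\rfloor. \tag{2}$$

Appendix A contains the proof. An absent signature can correlate strongly with the span of the endmembers only through directions in which the endmembers are nearly dependent. There are at most about $(\mu P)^2$ such directions, and on average each can mislead the algorithm about $s$ signatures.

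Under the hypotheses of the theorem, $\hat S=S$ whenever $(1+\varepsilon)(\mu P)^2<1$. If the data are also noiseless and $\mathbf X$ is the unique sparsest solution, then $S$ can be found by testing the $P$-element subsets of $\hat S$. This takes polynomial time for any fixed bound on $\mu P$.

### C. Comparison with SMP

In each iteration, SMP matches the residual of every pixel with its best correlated signature. It keeps the matches whose absolute correlation reaches a threshold, together with the best match overall. It then projects out the signatures kept. The experiments of [1] use the threshold $0.96$, and $0.7$ is given there as an example of a dominant abundance.

*Proposition 3.2:* For all large $P$ and every $m>P$, there is a nonnegative $(P,\frac1{P-1},0.7,0)$-scene with $m$ linearly independent signatures on which SMP, with threshold $0.96$, selects all $m-P$ absent signatures before the last endmember.

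The example is in Appendix B. With any stopping rule, SMP either loses an endmember or prunes nothing. On the same scene, Theorem 3.1 with $\varepsilon=1/2$ gives surplus at most one.

## IV. LIMITS OF DICTIONARY PRUNING

This section shows that (2) is asymptotically optimal. We treat noisy data first and noiseless data second.

### A. The Noisy Case

*Theorem 4.1:* For all $\rho\in(0,1]$ and $\varepsilon\in(0,1)$ there is $c>0$ such that the following holds whenever
$$\frac1{cP}\le\mu\le\frac c{\sqrt P} \tag{3}$$
and $\gamma>0$. There is a finite family of nonnegative $(P,\mu,\rho,\gamma)$-scenes, all with the same $\mathbf Y$ and the same linearly independent library $\mathbf A$, such that any index set of size at most
$$P+(1-\varepsilon)s(\mu P)^2$$
contains $S$ for at most a fraction $\exp(-c(\mu P)^2)$ of the family.

All scenes in the family give the same input. The bound therefore applies to randomized algorithms that know $P,\mu,\rho,\gamma$ and have unlimited time. Theorems 3.1 and 4.1 together prove (1). The leading constant is a step function of $\rho$. For example, pure pixels give the same worst-case constant as pixels with dominant abundance $0.51$.

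The order $P^{-1/2}$ in Theorem 3.1 cannot be relaxed either.

*Theorem 4.2:* For every $\rho\in(0,1]$ and integer $k\ge1$ there is $\kappa$ such that the following holds for all large $P$ and all $\gamma>0$. There is a finite family of nonnegative $(P,\kappa/\sqrt P,\rho,\gamma)$-scenes with common $(\mathbf A,\mathbf Y)$ such that any set of at most $P^k$ indices contains $S$ for at most a fraction $1/P$ of the family.

Both theorems are proved in Appendix C. We also show there that these scenes arise, under the preprocessing of [1], from nonnegative spectra with abundances that sum to one.

### B. The Noiseless Case

Call a noiseless scene *identifiable* if $\mathbf X$ is the unique real solution of $\mathbf A\mathbf X=\mathbf Y$ with the fewest nonzero rows. Exhaustive search then has surplus zero, so any obstacle must be computational. Inputs are now rational matrices whose columns are understood up to positive scaling.

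*Theorem 4.3:* Fix $\rho\in(0,1/2]$, $\varepsilon\in(0,1)$ and a rational $\alpha\in(1/2,1)$, and put $\mu=P^{-\alpha}$. Suppose that a randomized polynomial-time algorithm, given $P$, has surplus at most $(1-\varepsilon)s(\mu P)^2$ with probability at least $2/3$ on every identifiable nonnegative $(P,\mu,\rho,0)$-scene. Then NP = RP.

The proof is in Appendix D. The restriction on $\rho$ is needed. For $\rho>1/2$, diagonal dominance gives $\mathbf X$ rank $P$, and the standard MUSIC test [9], [10] is exact on identifiable scenes.

## V. CONCLUSION

Low-degree mixed pixels extend worst-case pruning guarantees from coherence of order $1/P$ to coherence of order $1/\sqrt P$. Between these scales, and under small positive noise, the optimal surplus is given by (1), and one thresholding pass attains it.

Like the coherence theorem of [1], these results concern incoherent libraries. They do not cover libraries with coherence close to one. The constant $c$ in our proofs is very small, and the lower bounds let the number of bands grow with $P$. The surplus at $\mu=\kappa/\sqrt P$ for intermediate $\kappa$ remains open.

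## APPENDIX A
## PROOF OF THEOREM 3.1

*Lemma A.1:* Let $\tau,\eta\in(0,1)$ and $\delta=(\eta/2)^{1/\tau}$. Let $W$ be a $D$-dimensional subspace of a Euclidean space. Suppose that each vector of a finite family $(\mathbf v_j)_{j\in\mathcal F}$ has components of length at most $1$ in $W$ and at most $\sqrt3\,\delta$ in $W^\perp$. Then there is $\mathcal B\subseteq\mathcal F$ with $|\mathcal B|\le D/(1-\tau)$ such that every $\mathbf v_k$, $k\in\mathcal F\setminus\mathcal B$, is within distance $\eta$ of a combination $\sum_{j\in\mathcal B}\beta_j\mathbf v_j$ with all $|\beta_j|\le1$.

*Proof:* Let $\operatorname{vol}(\mathcal B)$ be the square root of the Gram determinant, with $\operatorname{vol}(\emptyset)=1$. Choose $\mathcal B$ to maximize $\operatorname{vol}(\mathcal B)/\eta^{|\mathcal B|}$ over all subsets, and put $b=|\mathcal B|$. Then $\operatorname{vol}(\mathcal B)\ge\eta^b>0$.

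Let $\sum\beta_j\mathbf v_j$ be the projection of $\mathbf v_k$ onto the span of the chosen vectors. Adding $k$ multiplies the volume by the distance from $\mathbf v_k$ to this span, so that distance is at most $\eta$. Replacing $j$ by $k$ multiplies the volume by at least $|\beta_j|$, so $|\beta_j|\le1$.

To bound $b$, assume $b>D$. Apply the linear map that fixes $W$ and multiplies $W^\perp$ by $1/\delta$. The image of each $\mathbf v_j$ has length at most $2$. On the span of the chosen vectors, all singular values of this map are at least $1$. At least $b-D$ of them equal $1/\delta$, since the span meets $W^\perp$ in dimension at least $b-D$. Hadamard's inequality gives $2^b\ge\delta^{-(b-D)}\eta^b$. Hence $\delta^{b-D}\ge\delta^{\tau b}$, and so $b-D\le\tau b$. □

*Proof of Theorem 3.1:* Put $\Gamma=\rho-\frac1{s+1}>0$ and
$$\tau=\frac\varepsilon6,\qquad\eta=\frac\Gamma{20},\qquad\delta=\Big(\frac\eta2\Big)^{1/\tau},\qquad t=\frac{\rho\delta^2}{16},\qquad\rho'=\rho-\frac\Gamma2 .$$
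We take $c\le\min(\rho/3,\delta\sqrt\tau)$ sufficiently small. The notation $O(c)$ hides factors that depend only on $\rho$ and $\varepsilon$. Note that $\mu\le c$.

*(1) Every endmember is kept.* Let $i\in S$, and take a pixel with $|x_i|\ge\rho\sigma_0$, where $\sigma_0=\|\mathbf x\|_1$. For every $j$ we have $|h_j-x_j|\le\mu\sigma_0+c$. Since $|h_i|\le1$, this gives $\sigma_0\le(1+c)/(\rho-c)\le2/\rho$. Also $\sigma_0\ge\|\mathbf A\mathbf x\|_2\ge1-c$. For small $c$,
$$\|\mathbf h-\mathbf x\|_\infty\le3c/\rho\le t/2 .$$

Let $J$ be the support of $\mathbf z$. On $J$ we have $|x_j|\ge t/2$. Therefore $|J|\le4/(\rho t)$ and $\|\mathbf z-\mathbf x_J\|_1=O(c)$. Outside $J$ we have $|x_j|\le2t$, so
$$\|\mathbf A\mathbf x_{J^c}\|_2^2\le2t\sigma_0+\mu\sigma_0^2\le\delta^2/4+O(c).$$
Thus $\|\mathbf y-\mathbf A\mathbf z\|_2\le\delta/2+O(c)\le\delta$. Moreover $i\in J$, $|z_i|\ge\rho\sigma_0-O(c)$ and $\|\mathbf z\|_1\le\sigma_0+O(c)$. Hence $i\in\hat S$.

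*(2) The absent signatures project close to a small subspace.* Let $\boldsymbol\Pi$ be the orthogonal projector onto the range of $\mathbf A_S$. Let $W$ be spanned by the left singular vectors of $\mathbf A_S$ with singular values in $(0,\sqrt\tau)$, and put $D=\dim W$. Then
$$D(1-\tau)^2\le\|\mathbf A_S^T\mathbf A_S-\mathbf I\|_F^2\le(\mu P)^2 .$$
For $j\notin S$,
$$\tau\operatorname{dist}(\boldsymbol\Pi\mathbf a_j,W)^2\le\|\mathbf A_S^T\mathbf a_j\|_2^2\le P\mu^2\le\tau\delta^2 .$$
Lemma A.1 therefore applies, with the subspace $W\times\{0\}\times\{0\}$, to the vectors
$$\mathbf v_j=(\boldsymbol\Pi\mathbf a_j,\ \delta\mathbf a_j,\ \delta\mathbf e_j),\qquad j\notin S,$$
where $\mathbf e_j$ is the $j$th coordinate vector of $\mathbb R^m$.

Apply the lemma to $\hat S\setminus S$, remove the resulting set, and repeat, $s$ times in all. This yields disjoint sets $\mathcal B_1,\dots,\mathcal B_s$ with
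$$|\mathcal B_l|\le(1-\tau)^{-3}(\mu P)^2\le(1+\varepsilon)(\mu P)^2\le P .$$
It remains to show that these sets cover $\hat S\setminus S$.

*(3) No selected signature is left over.* Suppose that $k\in\hat S\setminus S$ lies in none of them. Let $\mathbf y,\mathbf x,\mathbf z$ belong to a pixel that selected $k$. Put $\sigma=\|\mathbf z\|_1\ge\|\mathbf A\mathbf z\|_2\ge1-\delta\ge1/2$.

Fix $l$. Lemma A.1 gives a vector $\boldsymbol\omega$ supported on $\mathcal B_l\cup\{k\}$ with $\omega_k=1$, $\|\boldsymbol\omega\|_\infty\le1$ and $\|\sum_j\omega_j\mathbf v_j\|_2\le\eta$. The three components of this sum give
$$\|\boldsymbol\Pi\mathbf A\boldsymbol\omega\|_2\le\eta,\qquad\|\mathbf A\boldsymbol\omega\|_2\le\eta/\delta,\qquad\|\boldsymbol\omega\|_2\le\eta/\delta .$$
In particular, $\mu\|\boldsymbol\omega\|_1\le\mu\sqrt{2P}\,\eta/\delta\le\eta$. We also have $\mathbf A\mathbf x=\boldsymbol\Pi\mathbf A\mathbf x$, $\|\mathbf A\mathbf x\|_2\le2$ and $\|\mathbf A\mathbf z-\mathbf A\mathbf x\|_2\le2\delta$. Consequently,
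$$|\boldsymbol\omega^T\mathbf z|\le|\langle\mathbf A\boldsymbol\omega,\mathbf A\mathbf x\rangle|+|\langle\mathbf A\boldsymbol\omega,\mathbf A\mathbf z-\mathbf A\mathbf x\rangle|+\mu\|\boldsymbol\omega\|_1\sigma\le4\eta+\eta\sigma\le9\eta\sigma .$$
It follows that $\sum_{j\in\mathcal B_l}|z_j|\ge|z_k|-9\eta\sigma\ge(\rho'-9\eta)\sigma$. Summing over $l$ and adding $|z_k|$ gives $1\ge(s+1)(\rho'-9\eta)$. This is impossible, because $\rho'-9\eta=\frac1{s+1}+\frac\Gamma{20}$. □

## APPENDIX B
## PROOF OF PROPOSITION 3.2

We work in a space of zero-mean vectors, so the preprocessing of SMP has no effect. Let $\mathbf r_1,\dots,\mathbf r_P$ be the unit vertices of a centered regular simplex, and let $\mathbf u$ be a unit vector orthogonal to them. With $\theta=P^{-3}$, the endmembers are
$$\mathbf a_i=\sqrt{1-\theta^2}\,\mathbf r_i+\theta\mathbf u .$$
They are linearly independent and sum to $P\theta\mathbf u$. Let $\boldsymbol\nu$ be the unit vector in their span that is orthogonal to $\mathbf a_1,\dots,\mathbf a_{P-1}$ and has $d=\langle\boldsymbol\nu,\mathbf a_P\rangle>0$. Then $d\le P^{-2}$.

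The absent signatures are $\mathbf b_j=\boldsymbol\nu/P+\sqrt{1-P^{-2}}\,\mathbf f_j$, where the $\mathbf f_j$ are orthonormal and orthogonal to all endmembers. The library is linearly independent and has coherence at most $1/(P-1)$. The pixels are $\mathbf a_1,\dots,\mathbf a_{P-1}$ and the normalization of $0.7\mathbf a_P+0.3\mathbf a_1$.

The largest correlation of the mixed pixel tends to $0.7/\sqrt{0.58}<0.92$. For large $P$, the first iteration therefore selects exactly $\mathbf a_1,\dots,\mathbf a_{P-1}$.

From then on, only the mixed pixel has a nonzero residual. Until $\mathbf a_P$ is selected, this residual is a positive multiple of the component $\mathbf r\ne0$ of $\boldsymbol\nu$ orthogonal to the selected $\mathbf b_j$. The vector $\mathbf r$ lies in the span of $\boldsymbol\nu$ and the corresponding $\mathbf f_j$. Hence $\langle\mathbf a_P,\mathbf r\rangle=d\|\mathbf r\|_2^2$, while $\langle\mathbf b_j,\mathbf r\rangle=\|\mathbf r\|_2^2/P$ for each unselected $j$. Since $d<1/P$, SMP chooses an absent signature as long as one remains. □

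## APPENDIX C
## PROOFS OF THEOREMS 4.1 AND 4.2

The first lemma provides incoherent vectors with almost $(\mu P)^2$ linear dependencies. The second uses them to impose prescribed relations on other signatures. Coherence always refers to normalized columns.

*Lemma C.1:* For every $s\ge1$ and $\eta\in(0,1)$ there is $c>0$ with the following property. Under (3), there is a rational matrix $\boldsymbol\Delta$ with $P_0$ unit columns, coherence at most $(1-\eta/8)\mu$, and kernel of dimension $D$, such that
$$\boldsymbol\Delta\mathbf 1=0,\qquad D\ge(1-\eta)(\mu P)^2,\qquad P_0+sD\le P .$$
For rational $\mu$, it is computable in time polynomial in $P$ and the bit length of $\mu$.

*Proof:* Put $\theta=\eta/8$. Choose a positive integer $\ell$ with $\ell^{-2}\le\theta$, and let $b=\ell^2+1$. Consider the integers $d=2^i12^j$ with $i\ge0$ and $3^j>b$. Since $\log_212$ is irrational, the ratios of consecutive such integers tend to one. For small $c$, one of them satisfies
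$$(1-4\theta)\mu P\le d\le(1-3\theta)\mu P .$$
Put $D=d^2$, so that $(1-\eta)(\mu P)^2\le D\le c^2P$.

We use the construction of Wocjan and Beth [16]. Kronecker products give a Hadamard matrix of order $d$. The ring $R=\mathbb F_{2^{i+2j}}\times\mathbb F_{3^j}$ has $d$ elements, among them $b+1$ slopes with invertible pairwise differences. The lines of one slope partition $R^2$, and two lines of different slopes meet exactly once. Place the rows of the Hadamard matrix, divided by $\sqrt d$, on each line. This gives $b+1$ orthonormal bases of $\mathbb R^D$, with inner products $\pm1/d$ between different bases.

Fix a vector $\boldsymbol\phi$ of the last basis. Change signs in the first $b$ bases so that all their vectors have inner product $+1/d$ with $\boldsymbol\phi$. Let the columns of $\boldsymbol\Phi$ be $r=\lfloor(P-sD)/(bD)\rfloor$ copies of each of these vectors. For small $c$, their number $P_0=bDr$ satisfies $(1-\theta)P\le P_0\le P-sD$.

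The matrix $\boldsymbol\Pi=\boldsymbol\Phi^T\boldsymbol\Phi/(br)$ is a rational orthogonal projector of rank $D$. Its range contains $\mathbf 1=d\,\boldsymbol\Phi^T\boldsymbol\phi$. Let $\boldsymbol\Xi$ be the projector that averages over the copies of each vector. Its range contains that of $\boldsymbol\Pi$. Set
$$\boldsymbol\Delta=\begin{bmatrix}\mathbf I-\boldsymbol\Pi\\(\boldsymbol\Xi-\boldsymbol\Pi)/\ell\end{bmatrix},\qquad\text{so that}\qquad\boldsymbol\Delta^T\boldsymbol\Delta=\mathbf I+\frac{\boldsymbol\Xi-b\boldsymbol\Pi}{b-1}.$$
The kernel of $\boldsymbol\Delta$ is the range of $\boldsymbol\Pi$. An entry of $\boldsymbol\Xi-b\boldsymbol\Pi$ is zero if its two indices belong to the same basis, and is $\pm1/(rd)$ otherwise. The columns of $\boldsymbol\Delta$ thus have unit length, and their coherence is
$$\frac b{b-1}\cdot\frac d{P_0}\le\frac{(1+\theta)(1-3\theta)}{1-\theta}\,\mu\le(1-\theta)\mu .\qquad\square$$

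*Lemma C.2:* Let $\boldsymbol\Delta$ be as in Lemma C.1. Let $\mathbf G$ be a rational matrix with $M$ unit columns, and let $\mathbf C$ be an integer matrix with $M$ columns such that $\dim(\mathbf G\ker\mathbf C)\le D-5$. Let $\mu'$ exceed the coherences of $\mathbf G$ and $\boldsymbol\Delta$, and let $P_1\ge P_0$. Then there are rational matrices $\mathbf B$ and $\mathbf E$, with $M$ and $P_1$ columns, and a linear map $\mathbf h$ on $\ker\mathbf C$, such that

1. $[\mathbf B\ \mathbf E]$ has coherence at most $\mu'$, and the columns of $\mathbf B$ have equal length;
2. $\mathbf E$ has independent columns, and $\mathbf B\mathbf z\in\operatorname{range}\mathbf E$ if and only if $\mathbf C\mathbf z=0$;
3. $\mathbf B\mathbf z+\mathbf E\,\mathbf h(\mathbf z)=0$ for $\mathbf z\in\ker\mathbf C$, and $\mathbf h(\mathbf z)\ge0$ if also $\mathbf 1^T\mathbf z\ge\|\mathbf z\|_1/2$.

For rational $\mu'$, the construction takes randomized polynomial time.

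*Proof:* It suffices to treat $P_1=P_0$, since unit vectors on new coordinates can be appended to $\mathbf E$.

By the four-square theorem, there is an integer matrix $\mathbf F$ with four rows such that $\|\mathbf F_j\|_2^2+\|\mathbf C_j\|_2^2$ is the same for every column $j$. Such representations can be found in randomized polynomial time [17]. For a small rational $\delta>0$, let $\mathbf H$ consist of $\mathbf G$ stacked on $\delta\mathbf F$ and on $D$ zero rows.

The space $U=\ker\boldsymbol\Delta\cap\mathbf 1^\perp$ has dimension $D-1\ge\dim(\mathbf H\ker\mathbf C)$. Choose a rational matrix $\mathbf J$ of operator norm at most one that is injective on $U$ and satisfies $\mathbf J\mathbf 1=0$ and $\mathbf JU\supseteq\mathbf H\ker\mathbf C$. Define $\mathbf R:\ker\mathbf C\to U$ by $\mathbf J\mathbf R\mathbf z=\mathbf H\mathbf z$. For a rational $\zeta\in(0,\delta]$, put
$$[\mathbf B\ \ \mathbf E]=\begin{bmatrix}\mathbf H&\delta\mathbf J\\\delta\mathbf 1^T&-\zeta\mathbf 1^T\\\delta\mathbf C&0\\0&\boldsymbol\Delta\end{bmatrix},\qquad\mathbf h(\mathbf z)=\frac{\delta\,\mathbf 1^T\mathbf z}{P_0\zeta}\,\mathbf 1-\frac{\mathbf R\mathbf z}\delta. \tag{4}$$

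Each column is within distance $\delta(2+\max_j\|\mathbf C_j\|_2)$ of the corresponding column of $\mathbf G$ or $\boldsymbol\Delta$, and these two matrices occupy disjoint rows. Property 1 therefore holds for small $\delta$, uniformly in $\zeta$.

Substitution gives the identity in property 3. With $\delta$ fixed, $\mathbf R$ does not depend on $\zeta$, so the sign condition holds for small $\zeta$.

If $\mathbf E\mathbf v=0$, then $\mathbf v\in U$ and $\mathbf J\mathbf v=0$, so $\mathbf v=0$. The rest of property 2 follows from property 3 and the third block row of (4).

All choices use rational linear algebra, and $\delta$ and $\zeta$ need only polynomially many bits. □

*Proof of Theorem 4.1:* Apply Lemma C.1 with $\eta=\varepsilon/5$. Put $n=D-5$ and $n_1=\lceil\eta n\rceil$. Divide $M=ns$ coordinates into $n$ groups of size $s$, with indicator vectors $\mathbf u_1,\dots,\mathbf u_n$. Let $\mathbf C$ be an integer matrix whose kernel is their span. Apply Lemma C.2 with $\mathbf G=\mathbf I$, $\mu'=\mu$ and $P_1=P-n_1s$.

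Before normalization, the library is $[\mathbf B\ \ {-\mathbf E}]$ stacked on $\xi\mathbf I$, where $\xi>0$. Its columns are independent, and the extra rows do not increase the coherence. The pixels are its last $P_1$ columns and the images of the $n$ vectors $(\mathbf u_g,0)$.

There is one scene for each set $T$ of $n_1$ groups. The first $P_1$ pixels are pure. The pixel of group $g$ has abundance vector $(\mathbf u_g,0)$ if $g\in T$, and $(0,\mathbf h(\mathbf u_g))\ge0$ otherwise. In the second case the residual lies in the extra rows and has length $O(\xi)$. The pixel has length at least $\|\mathbf B\mathbf u_g\|_2>0$, so the normalized residual is at most $\gamma$ for small $\xi$.

Each scene has $P$ endmembers. Each endmember has either a pure pixel or a pixel in which its share is $1/s\ge\rho$. Normalization preserves these shares because the columns of $\mathbf B$ have equal length.

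A set of the stated size that contains any of the supports contains the last $P_1$ columns. It therefore contains at most $n_1+(1-\varepsilon)(\mu P)^2$ whole groups. For small $c$ we have $n\ge(1-2\eta)(\mu P)^2$ and $n_1\le2\eta n$. The number of whole groups is then at most $2\eta n+(1-3\eta)n=(1-\eta)n$. The fraction of sets $T$ covered is at most $(1-\eta)^{n_1}\le e^{-\eta^2n}$. Decreasing $c$ completes the proof. □

*Proof of Theorem 4.2:* Apply Lemma C.1 with $\eta=1/2$ and $\mu=c/\sqrt P$, so that $D\ge c^2P/2$. Let $Q$ be the power of $4$ in $((D-5)/4,\,D-5]$. Consider the $Q^{k+2}$ unit vectors
$$Q^{-1/2}\big((-1)^{\operatorname{Tr}f(x)}\big)_{x\in\mathbb F_Q},\qquad f(x)=\sum_{j=1}^{k+2}\lambda_jx^{2j-1},\quad\lambda_j\in\mathbb F_Q .$$
Weil's bound [18, Thm. 5.38] states that $|\sum_x(-1)^{\operatorname{Tr}f(x)}|\le(\deg f-1)\sqrt Q$ when $\deg f$ is odd. The coherence of these vectors is thus at most $(2k+2)/\sqrt Q$. This is below $\kappa/\sqrt P$ for a suitable constant $\kappa>c$.

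Put $n=\lfloor Q^{k+2}/s\rfloor$, which is at least $P^{k+1}$ for large $P$. Let $\mathbf G$ consist of $ns$ of these vectors. Its rank is at most $D-5$, so the preceding construction applies with $\mu'=\kappa/\sqrt P$ and $n_1=1$. A set of $P^k$ indices covers at most $P^k$ of the $n$ scenes. □

*Remark:* The second block row of $[\mathbf B\ \ {-\mathbf E}]$ is positive, except on the appended columns, which occur only in their own pure pixels. Rescale the other columns so that this entry is one. The two abundance vectors of each group pixel then have the same sum, and the pixel can be scaled to make that sum one. Now replace every signature and pixel $\mathbf v$ by $(\mathbf v,-\mathbf v)+\Lambda\mathbf 1$, with one large constant $\Lambda$. The spectra become nonnegative and the abundances sum to one. Zero-mean and unit-length normalization returns an isometric copy of our scenes.

## APPENDIX D
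## PROOF OF THEOREM 4.3

We reduce from subset sum with a unique solution. The input consists of integers $v_1,\dots,v_n,v_*$, and exactly one $o\in\{0,1\}^n$ satisfies $\sum_io_iv_i=v_*$. Valiant and Vazirani [19] proved that NP = RP if uniquely satisfiable formulas can be solved in randomized polynomial time. The gate-by-gate reduction to clauses of at most three literals preserves the number of solutions, and so does the textbook reduction from there to subset sum [20]. It therefore suffices to find $o$ in randomized polynomial time.

Here $s\ge2$. Let $q>2s$ be an integer. Give each item $i$ two *blocks* of coordinates, $(i,0)$ and $(i,1)$. Each block consists of $q$ *groups* of size $s$. On block $(i,b)$ define the following vectors:

- $\mathbf u_{i,b,g}$ is the indicator of group $g$, for $1\le g\le q$;
- $\mathbf w_{i,b}$ equals $1$ on the first coordinate of each group and $0$ elsewhere;
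- $\mathbf p_{i,b}$ equals $g$ on the first coordinate of group $g$ and $0$ elsewhere.

Let $Z_{i,b}$ be their span, and let $Z=\bigoplus Z_{i,b}$. Suppose that a combination of these vectors has coefficients $(\beta,\beta')\ne(0,0)$ on $(\mathbf w,\mathbf p)$. It is then nonconstant on every group with $\beta+\beta'g\ne0$, and hence on at least $q-1$ groups. So the $q+2$ vectors are independent, and every nonzero element of $Z_{i,b}$ has at least two nonzero entries.

Let $V_i$ have basis $\mathbf e_{i,0},\dots,\mathbf e_{i,q+1}$, and let $\mathbf e_*$ be a further coordinate vector. Define
$$\mathbf C\mathbf u_{i,b,g}=\mathbf e_{i,g}+b\,\mathbf e_{i,0},\qquad\mathbf C\mathbf w_{i,b}=(-1)^b\mathbf e_{i,0},\qquad\mathbf C\mathbf p_{i,b}=\mathbf e_{i,q+1}+b\,v_i\mathbf e_* .$$
On $Z^\perp$, let $\mathbf C$ be an injective rational map into new coordinates. Put $\mathbf y_*=\sum_i\mathbf e_{i,q+1}+v_*\mathbf e_*$. After scaling $\mathbf C$ and $\mathbf y_*$ together, $\mathbf C$ is an integer matrix. The $V_i$-component of $\mathbf C$ maps each $Z_{i,b}$ isomorphically onto $V_i$.

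*Lemma D.1:*

1. The columns of $\mathbf C$ in one block per item, together with any one further column, are independent.
2. $\dim\ker\mathbf C\le n(q+2)$.
3. Suppose that $|T|\le nqs$ and that the span of the columns indexed by $T$ contains $\mathbf y_*$ and every $\mathbf C\mathbf u_{i,b,g}$. Then $T$ is the union $T_*$ of the blocks $(i,o_i)$.

*Proof:* Every kernel vector lies in $Z$, so it cannot have exactly one nonzero entry in a block. A kernel vector supported on one block per item vanishes by the isomorphisms above. This proves 1. Since $\dim Z=2n(q+2)$, it also proves 2.

For 3, all representations of the listed vectors lie in $Z$. Fix $i$. The $V_i$-components of the listed vectors span $V_i$. Hence the elements of $Z_{i,0}\oplus Z_{i,1}$ supported in $T$ form a space of dimension at least $q+2$.

Let $T_i$ be the part of $T$ in the two blocks of item $i$, and let $f$ be the number of whole groups in $T_i$. Let $d_b\le2$ be the dimension of the space of pairs $(\beta,\beta')$ attained by elements of $Z_{i,b}$ supported in $T$. Then
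$$f+d_0+d_1\ge q+2 .$$
If $d_0$ and $d_1$ are both positive, then $T_i$ meets at least $2(q-1)$ groups and $f\ge q-2$. In this case
$$|T_i|\ge2(q-1)+(s-1)(q-2)=qs+q-2s>qs .$$
Otherwise $f\ge q$, so $|T_i|\ge qs$. Equality forces $T_i$ to consist of $q$ whole groups and forces $d_b=2$ for one $b$. The pair $(1,0)$ is then attained, so $T_i$ meets all $q$ groups of block $(i,b)$ and equals that block.

Thus $T$ consists of one block $(i,b_i)$ per item. The $V_i$-components force the representation of $\mathbf y_*$ to be $\sum_i\mathbf p_{i,b_i}$. The $\mathbf e_*$-component then gives $\sum_ib_iv_i=v_*$, so $b_i=o_i$ for all $i$. □

*Proof of Theorem 4.3:* Let the original instance have $n_0$ items, and put $\eta=\varepsilon/3$. Choose $P$, polynomial in $n_0$, so that $\mu=P^{-\alpha}$ is rational and Lemma C.1 applies with $D\ge(2s+8)n_0/\eta$. We keep $P$ and $D$ fixed while the number $n$ of undecided items decreases.

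*(1) The scene.* Put $q=\lfloor(D-5)/n\rfloor-2$. Then
$$q>2s,\qquad n(q+2)\le D-5,\qquad nq\ge D-8n\ge(1-\eta)^2(\mu P)^2. \tag{5}$$
Apply Lemma C.2 to $\mathbf C$ with $\mathbf G=\mathbf I$, $\mu'=\mu$ and $P_1=P-nqs$. The library is $[\mathbf B\ \mathbf E]$. Compute any rational $\mathbf z_*$ with $\mathbf C\mathbf z_*=\mathbf y_*$. The pixels are the columns of $\mathbf E$, all vectors $\mathbf B\mathbf u_{i,b,g}$, and $\mathbf B\mathbf z_*+\lambda\mathbf E\mathbf 1$, with $\lambda$ chosen below.

Let $S$ consist of $T_*$ and the columns of $\mathbf E$, so that $|S|=P$. The pure pixels and the pixels $\mathbf B\mathbf u_{i,o_i,g}$ give each endmember a share of at least $1/s\ge\rho$.

For the other group pixels, take $\mathbf z=\mathbf u_{i,o_i,g}+\mathbf w_{i,o_i}-\mathbf u_{i,1-o_i,g}$. Then $\mathbf C\mathbf z=0$, $\mathbf 1^T\mathbf z=q$ and $\|\mathbf z\|_1=q+2s<2q$. Hence
$$\mathbf B\mathbf u_{i,1-o_i,g}=\mathbf B(\mathbf u_{i,o_i,g}+\mathbf w_{i,o_i})+\mathbf E\,\mathbf h(\mathbf z)$$
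is a nonnegative representation on $S$.

With $\mathbf x_*=\sum_i\mathbf p_{i,o_i}$, the last pixel equals $\mathbf B\mathbf x_*+\mathbf E(\lambda\mathbf 1+\mathbf h(\mathbf x_*-\mathbf z_*))$. The entries of $\mathbf x_*$ lie in $[0,q]$. We can therefore compute, without knowing $o$, a value of $\lambda$ of polynomial bit length that makes this representation nonnegative.

*(2) Identifiability.* Suppose that a set $S'$ of at most $P$ signatures spans all pixels. Its span contains the range of $\mathbf E$, and so has dimension at most $nqs$ modulo that range. Choose columns of $\mathbf B$ in $S'$ that form a basis of this quotient.

By Lemma C.2, the relations among the columns of $\mathbf B$ modulo the range of $\mathbf E$ are exactly those among the columns of $\mathbf C$. Part 3 of Lemma D.1 shows that the chosen basis is $T_*$. Part 1 shows that $S'$ contains no other column of $\mathbf B$, so $S'\subseteq S$. The signatures in $S$ are independent, and therefore the scene is identifiable.

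*(3) Solving the instance.* Run the assumed algorithm, and suppose that it succeeds. It keeps every block $(i,o_i)$. By (5), the number of other blocks that it keeps whole is at most
$$\frac{(1-\varepsilon)(\mu P)^2}q\le\frac{1-\varepsilon}{(1-\eta)^2}\,n\le(1-\eta)n .$$
For at least $\eta n$ items, exactly one block is kept whole, and this reveals $o_i$. Remove these items, update $v_*$, and repeat. The smaller instance still has a unique solution.

After $O(\eta^{-1}\log n_0)$ successful rounds, all of $o$ is known. Each round succeeds with conditional probability at least $2/3$, so all succeed with probability at least $n_0^{-O(1/\eta)}$. We abandon any run in which a step fails, exceeds its time bound or decides too few items, and we verify the final answer. Polynomially many independent runs find $o$ with high probability. Hence NP = RP. □

## REFERENCES

[1] Z. Shi, W. Tang, Z. Duren, and Z. Jiang, "Subspace matching pursuit for sparse unmixing of hyperspectral data," *IEEE Trans. Geosci. Remote Sens.*, vol. 52, no. 6, pp. 3256–3274, 2014.

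[2] M.-D. Iordache, J. Bioucas-Dias, and A. Plaza, "Sparse unmixing of hyperspectral data," *IEEE Trans. Geosci. Remote Sens.*, vol. 49, no. 6, pp. 2014–2039, 2011.

[3] J. A. Tropp, "Greed is good: Algorithmic results for sparse approximation," *IEEE Trans. Inform. Theory*, vol. 50, no. 10, pp. 2231–2242, 2004.

[4] J. Chen and X. Huo, "Theoretical results on sparse representations of multiple-measurement vectors," *IEEE Trans. Signal Process.*, vol. 54, no. 12, 2006.

[5] C. Herzet, A. Drémeau, and C. Soussen, "Relaxed recovery conditions for OMP/OLS by exploiting both coherence and decay," arXiv:1401.7533.

[6] M. Abo Khamis, A. C. Gilbert, H. Q. Ngo, and A. Rudra, "Sparse approximation, list decoding, and uncertainty principles," arXiv:1404.5190.

[7] R. Gribonval, H. Rauhut, K. Schnass, and P. Vandergheynst, "Atoms of all channels, unite! Average case analysis of multi-channel sparse recovery using greedy algorithms," *J. Fourier Anal. Appl.*, vol. 14, 2008.

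[8] P. Pal and P. P. Vaidyanathan, "Pushing the limits of sparse support recovery using correlation information," *IEEE Trans. Signal Process.*, vol. 63, no. 3, 2015.

[9] M. E. Davies and Y. C. Eldar, "Rank awareness in joint sparse recovery," *IEEE Trans. Inform. Theory*, vol. 58, no. 2, 2012.

[10] M.-D. Iordache, J. Bioucas-Dias, A. Plaza, and B. Somers, "MUSIC-CSR: Hyperspectral unmixing via multiple signal classification and collaborative sparse regression," *IEEE Trans. Geosci. Remote Sens.*, vol. 52, no. 7, 2014.

[11] A. Çivril, "Sparse approximation is provably hard under coherent dictionaries," arXiv:1702.02885.

[12] B. Awerbuch and R. Kleinberg, "Online linear optimization and adaptive routing," *J. Comput. Syst. Sci.*, vol. 74, no. 1, 2008.

[13] K. Varadarajan and X. Xiao, "A near-linear algorithm for projective clustering integer points," in *Proc. ACM-SIAM Symp. Discrete Algorithms*, 2012.

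[14] B. Bukh and C. Cox, "Nearly orthogonal vectors and small antipodal spherical codes," *Israel J. Math.*, vol. 238, 2020.

[15] M. Fickus, J. Jasper, and D. G. Mixon, "Packings in real projective spaces," arXiv:1707.01858.

[16] P. Wocjan and T. Beth, "New construction of mutually unbiased bases in square dimensions," *Quantum Inf. Comput.*, vol. 5, no. 2, pp. 93–101, 2005.

[17] M. O. Rabin and J. O. Shallit, "Randomized algorithms in number theory," *Comm. Pure Appl. Math.*, vol. 39, 1986.

[18] R. Lidl and H. Niederreiter, *Finite Fields*, 2nd ed. Cambridge Univ. Press, 1997.

[19] L. G. Valiant and V. V. Vazirani, "NP is as easy as detecting unique solutions," *Theoret. Comput. Sci.*, vol. 47, pp. 85–93, 1986.

[20] T. H. Cormen, C. E. Leiserson, R. L. Rivest, and C. Stein, *Introduction to Algorithms*, 3rd ed. MIT Press, 2009, Sec. 34.5.5.
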